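# A Converse to Cauchy Interlacing for Label Selection in Manifold Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Labeling $m$ of $n$ data points deletes $m$ rows and columns of the alignment matrix. By interlacing, the smallest eigenvalue of what remains is at most the $(m+1)$st smallest eigenvalue of the whole matrix. General selection theorems miss this bound by a factor that grows with $n$. We prove that for the LTSA matrix of a quasi-uniform sample of dimension $d\le 3$, the bound is attained up to a constant after a fixed number of extra labels. The constant is independent of $n$, of $m$, and of arbitrary weights on the data points. The statement is false for $d\ge4$, and pivoting on eigenvectors can miss it by a factor of order $\sqrt n$. As a consequence, for $d\le3$ and every finite measure $\mu$ on the unit ball, $m$ function values recover $H^2$ functions in $L^2(\mu)$ as well as the best $m$ linear measurements, up to an absolute constant. For $H^s$ with any integer $s>d/2$, $O(m)$ values suffice.

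## 1 Introduction

Local tangent space alignment (LTSA) [23] encodes a data set in a positive semidefinite $n\times n$ alignment matrix $M$. In its semi-supervised form, a coordinate $y$ is known on a set $S$ of labeled points. Partitioning by labeled and unlabeled points, one estimates the rest from

$$M_{22}\hat y_2=-M_{21}y_1. \tag{1}$$

Yang, Li and Zha [22] proposed choosing $S$ to make the condition number $\kappa(M_{22})$ small. Write $\lambda_1\ge\dots\ge\lambda_n$ for the eigenvalues. Using rank-revealing QR factorizations [12], they found $m$ labels with

$$\kappa(M_{22})\le [m(n-m)+1]\,\frac{\lambda_1(M)}{\lambda_{n-m}(M)}. \tag{2}$$

Interlacing only forces $\lambda_{\min}(M_{22})\le\lambda_{n-m}(M)$. The question is whether the factor in brackets is a real cost of labeling individual points. Later work found (2) too loose to use and turned to heuristics [21].

For general matrices a large factor is unavoidable. The factor in (2) is also the guarantee of recently analyzed pivoting rules [5]. A conjecture of Goreinov, Tyrtyshnikov and Zamarashkin [10], proved for $m=2$ in [18], would lower it to $n$, and the centering matrix shows that nothing smaller is possible. With $2m$ labels the factor is $O(n/m)$ [2]. With a large multiple of $m$ labels, Dolbeault, Krieg and Ullrich [6] obtain $\lambda_{\min}(M_{22})^{-1}\le \frac1m\sum_{j\le n-m}\lambda_j^{-1}$, which is sharp in general; see also [14]. This tail sum can be far larger than $\lambda_{n-m}^{-1}$.

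Our main result, Theorem 1, replaces the factor by a constant for LTSA in dimensions $d\le3$. It holds for every diagonal scaling of $M$, that is, for every distribution of importance over the data. The number of labels grows only by an additive constant.

For equal weights, such a bound reduces to classical sampling inequalities [17] once $M$ has been compared with the Hessian energy (Example 1). For general weights the spectrum can have large gaps and long plateaus, and rates of decay no longer decide the question. Birman and Solomyak [1] bounded Sobolev approximation errors uniformly in the measure, but by a worst-case rate. The closest precedent is the theorem of Melkman and Micchelli [15] that, in one variable, interpolation attains the optimal width. Their proof rests on total positivity. Theorem 2 is a counterpart in two and three variables, up to a constant. We know of no earlier multivariate result of this kind that is uniform in the measure.

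Several tools are borrowed. The link between local alignment and the Hessian energy appears in [7, 20]. Counting eigenvalues by localized test functions follows [8, 11, 13]. The greedy rule in Lemma 3 is of the type used in [16], and quadratic partitions of unity come from IMS localization [4]. The main new step is to pay for each label with a separate small eigenvalue, although fixing a local affine function takes $d+1$ labels.

## 2 An Illustrative Example

Give each data point a weight $\mu_x>0$, and put

$$D=\operatorname{diag}(\mu_x),\qquad A=D^{-1/2}MD^{-1/2},\qquad \|y\|_\mu^2=\sum_x\mu_xy_x^2 .$$

Then $\lambda_{\min}(A_{22})$ is the minimum of $y^{\mathrm T}My/\|y\|_\mu^2$ over nonzero $y$ vanishing on $S$. The bound (2) and the algorithms of [22] apply to $A$. The following example shows that a different selection rule is needed. Its nearly collinear points are in the spirit of [9].

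Take the grid of spacing $1/(4N)$ in $[-\frac12,\frac12]^2$, with neighborhoods whose radius is a fixed number (at least two) of grid steps. For flat data, $y^{\mathrm T}My$ is the sum of the squared residuals of affine fits on the neighborhoods, and the null space of $M$ consists of the affine functions. Let $X_1$ be the $2N+1$ even points of the horizontal axis. Let $X_2$ be its $2N$ odd points, lifted to a small height $\eta>0$ without changing the neighborhoods. Use weight $N$ on $X_1$, weight $1$ on $X_2$, and a small weight $\omega$ elsewhere. Let $m=2N+2$.

First label $X_1$ and $(0,\frac12)$. When $\eta=0$, each point of $X_2$ is the midpoint of two labeled neighbors, so $\sum_{X_2}y_x^2\le\frac32\,y^{\mathrm T}My$. Also $M_{22}$ is positive definite. By continuity, $\lambda_{\min}(A_{22})\ge\frac12$ for small $\eta$ and $\omega$.

Now take any $m$ labels inside $X_1\cup X_2$. If a point of $X_1$ is missed, its coordinate vector gives $\lambda_{\min}(A_{22})\le C/N$. Otherwise exactly one $x_0\in X_2$ is labeled. The height function divided by $\eta$, minus the coordinate vector of $x_0$, again gives $\lambda_{\min}(A_{22})\le C/N$.

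Let $V$ hold orthonormal eigenvectors for the $m$ smallest eigenvalues of $A$. Testing on vectors supported in $X_1\cup X_2$ shows that these eigenvalues are at most $\|M\|$. A unit vector in the range of $V$ is therefore $D^{1/2}y$ with $y^{\mathrm T}My+\sum_{X_1\cup X_2}y_x^2\le\|M\|+1$. Since $X_1\cup X_2$ is not collinear, $y$ stays bounded as $\omega\to0$. So the rows of $V$ outside $X_1\cup X_2$ tend to zero.

Both rules in [22] select a submatrix of $V$ whose smallest singular value is bounded below in terms of $m$ and $n$. For small $\omega$ they must therefore choose inside $X_1\cup X_2$. As $\lambda_{\max}(A_{22})$ has order $1/\omega$ for all these choices, they miss the best condition number by a factor at least $c\sqrt n$.

## 3 A Weighted Selection Problem

Let $\Omega$ be a connected Lipschitz domain in the unit ball of $\mathbb R^d$. Let $F$ be a $C^2$ embedding of a neighborhood of $\overline\Omega$ in a Euclidean space. It need not be isometric. The data are the points $F(x)$, $x\in X\subset\overline\Omega$, with $|X|=n$. We assume the following, with $h$ sufficiently small and $0<\theta\le1$.

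* **(H1)** Every point of $\overline\Omega$ is within $h$ of $X$, and distinct points of $X$ are at least $\theta h$ apart.
* **(H2)** The neighborhoods satisfy $X\cap B(x,R_1h)\subset N_x\subset X\cap B(x,R_2h)$, where $R_1$ exceeds a constant depending on $\Omega$ and $\theta$.

Given (H1), the $k$ nearest neighbors satisfy (H2) for every sufficiently large fixed $k$. Let $\mathcal G_x$ be the space of functions on $N_x$ spanned by the constants and the $d$ leading principal coordinates of $F(N_x)$. The LTSA matrix is defined by

$$y^{\mathrm T}My=\sum_{x\in X}\operatorname{dist}(y|_{N_x},\mathcal G_x)^2 .$$

Constants $c,C$ depend only on $\Omega,F,\theta,R_2$, and never on $h$ or the weights.

Weights arise, for instance, when an uneven data set is thinned to a net and $\mu_x$ counts the points that $x$ represents. The error of (1) is the $M$-orthogonal projection of $y$ onto the vectors vanishing on $S$. Hence $1/\lambda_{\min}(A_{22})$ is the worst value of $\|y-\hat y\|_\mu^2$ over $y^{\mathrm T}My\le1$. Similarly, $1/\lambda_{n-m}(A)$ is the best worst-case squared error attainable from $m$ arbitrary linear measurements.

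**Theorem 1** *Let $d\le3$. There are constants $C$ and $m_0$ such that, for all positive weights and all $0\le m<n-m_0$, some set of $m+m_0$ labels satisfies*

$$\lambda_{\min}(A_{22})\ge \frac{\lambda_{n-m}(A)}{C},\qquad\text{and hence}\qquad \kappa(A_{22})\le C\,\frac{\lambda_1(A)}{\lambda_{n-m}(A)}. \tag{3}$$

*If $F$ is affine, one can take $m_0=d+1$.*

The proof occupies the next two sections.

## 4 Label Selection: Theory

We work with derivatives of order $s=2$. Estimates (4)–(6) and the proof of Lemma 4 are written for any integer $s>d/2$, for use in Section 6. Put

$$O=\{z:|z|\ge2\},\qquad \mathcal H=\{f\in H^s(\mathbb R^d):f=0\text{ on }O\},\qquad E(f)=\int|\nabla^sf|^2 .$$

Functions in $\mathcal H$ are continuous, and $E^{1/2}$ is equivalent to the $H^s$ norm there. Let $\mathcal H_S$ be the subspace vanishing on $S$. Points of $O$ thus act as free labels. For a ball $B$, the concentric ball with $K$ times the radius is $KB$.

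Fix $\max(1,d/s)<q<2$, and let $G_f$ be the $q$th root of the uncentered Hardy–Littlewood maximal function of $|\nabla^sf|^q$. The maximal theorem [19] gives

$$\int G_f^2\le CE(f). \tag{4}$$

For a ball $B$ of radius $r$, let $P_Bf$ be the averaged Taylor polynomial of degree less than $s$. Sobolev's representation [3, Ch. 4] bounds $|\nabla^j(f-P_Bf)(z)|$ by $C\int_B|z-w|^{s-j-d}|\nabla^sf(w)|\,dw$ for $j<s$. Hölder's inequality and summation over dyadic shells then give

$$\sup_B|f-P_Bf|+\sum_{j\le s}r^j|\nabla^j(f-P_Bf)(z)|\le Cr^sG_f(z)\quad\text{for a.e. }z\in B. \tag{5}$$

A finite set $T\subset KB$ is a *$K$-clamp* of $B$ if $\sup_B|P|\le K\max_T|P|$ for all polynomials of degree less than $s$. With a larger $K$, it also clamps any ball of comparable radius within a comparable distance. If $f$ vanishes on a $K$-clamp of $B$, then (5) on $2KB$ bounds the Taylor polynomial on $T$, and hence on $2KB$. Therefore

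$$\sup_{2B}|f|+\sum_{j\le s}r^j|\nabla^jf(z)|\le C_Kr^sG_f(z)\quad\text{for a.e. }z\in 2B. \tag{6}$$

Now let $s=2$. For $x\in\overline\Omega$ and $r\ge\theta h$, the ball $B(x,r)$ has a $K_0$-clamp consisting of $d+1$ points of $X\cup O$ outside it, with $K_0=K_0(\Omega,\theta)$. We call it a *frame*. Indeed, by the cone condition, for $\rho\le\rho_0(\Omega)$ the set $\Omega\cap B(x,2\rho)\setminus B(x,\rho)$ contains a ball of radius $c\rho$. Take $\rho$ to be a large fixed multiple of $r$, place a regular simplex of comparable size well inside that ball, and move its vertices to the nearest points of $X$. If $\rho>\rho_0$, use instead a regular simplex centered at $x$ with circumradius $r+3$. In (H2) we require $R_1\ge K_0+3$.

Suppose $d\le2$ and $d$ points of $KB$ are given, at least $r/K$ apart if $d=2$. Apply the clamp inequality to an affine function with unit gradient that vanishes at them. It shows that some point of a frame of $B$ is at distance at least $r/K_0$ from their affine hull. Adding that one point gives a $C_K$-clamp of $B$. We call this *completing* the given points.

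**Lemma 1** *Let $d\le3$ and $\mathcal E(y)=h^{d-4}y^{\mathrm T}My$.*

(a) *$\mathcal E(f|_X)\le CE(f)$ for $f\in\mathcal H$.*

(b) *There is $S_0\subset X$, of size at most a constant $m_0$, such that every $y$ vanishing on $S_0$ has an extension $f\in\mathcal H$, linear in $y$, with $E(f)\le C\mathcal E(y)$. For affine $F$, $m_0=d+1$.*

(c) *$\mathcal E(\sum y_i)\le C\sum\mathcal E(y_i)$ if the vectors $y_i$ have disjoint supports.*

**Proof** Part (c) holds because each $N_x$ has boundedly many points.

Let $J$ be the Jacobian of $F$ at $x$. The centered data matrix of $N_x$ is $JZ+O(h^2)$, where $Z$ is the centered coordinate matrix. Since $N_x$ contains a frame of $B(x,h)$, all $d$ singular values of $Z$ have order $h$. If $U$ holds the $d$ leading left singular vectors of the data matrix, then $\sigma_{\min}(U^{\mathrm T}JZ)\ge ch$, and so $\sigma_{\min}(U^{\mathrm T}J)\ge c$. Consequently

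$$\mathcal G_x=\{z\mapsto\alpha+\beta\cdot(z+e_x(z))\},\qquad |e_x|\le Ch^2,$$

with $e_x=0$ for affine $F$.

For (a), put $B=B(x,R_2h)$. Then

$$\operatorname{dist}(f|_{N_x},\mathcal G_x)^2\le C\sup_B|f-P_Bf|^2+Ch^4|\nabla P_Bf|^2\le Ch^{4-d}\int_B(G_f^2+|\nabla f|^2).$$

These balls have bounded overlap, so summing gives (a).

For (b), let $\beta_x$ be the coefficient vector of the best fit to $y$ from $\mathcal G_x$. Put $\ell_x(z)=y_x+\beta_x\cdot(z-x)$. Then

$$\eta_x:=\max_{N_x}|y-\ell_x|\le2\operatorname{dist}(y|_{N_x},\mathcal G_x)+Ch^2|\beta_x|.$$

Take a nonnegative smooth partition of unity $\varphi_x$ on $\overline\Omega$, with $\varphi_x$ supported in $B(x,2h)$, equal to $1$ on $B(x,\theta h/4)$, and $|\nabla^j\varphi_x|\le Ch^{-j}$. The function $f=\sum\varphi_x\ell_x$ interpolates $y$.

If $|x-x'|\le3h$, both $N_x$ and $N_{x'}$ contain a frame of $B(x,h)$. Hence $|\nabla^j(\ell_{x'}-\ell_x)|\le Ch^{-j}(\eta_x+\eta_{x'})$ on that ball. Writing $f-\ell_x=\sum_{x'}\varphi_{x'}(\ell_{x'}-\ell_x)$ there gives $\|\nabla^2f\|_{L^2(\Omega)}^2\le Ch^{d-4}\sum\eta_x^2$. Moreover $f=\ell_x$ on $\Omega\cap B(x,\theta h/4)$. Therefore

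$$h^d\sum_x(y_x^2+|\beta_x|^2)\le C\|f\|_{H^1(\Omega)}^2,\qquad \|\nabla^2f\|^2_{L^2(\Omega)}\le C\mathcal E(y)+C\|f\|^2_{H^1(\Omega)}. \tag{7}$$

This holds in every dimension, and the last term is absent for affine $F$.

For $d\le3$, $H^2(\Omega)$ embeds compactly in $H^1(\Omega)$ and in $C(\overline\Omega)$. So for each $\eta>0$ there is $\delta_0>0$ such that $\|f\|_{H^1}\le\eta\|f\|_{H^2}$ whenever $f$ vanishes on a $\delta_0$-dense set. Choose $\eta$ small enough to absorb the last term of (7), and let $S_0\subset X$ be a $\delta_0$-dense set of bounded size. Then $\|f\|_{H^2(\Omega)}^2\le C\mathcal E(y)$.

For affine $F$, let $S_0$ be a frame of fixed small radius instead. The function $f$ is within $C\|\nabla^2f\|$ of an affine function in $H^2(\Omega)$, hence uniformly, and the frame bounds that affine function. In both cases, apply Stein's extension operator [19] and a fixed cutoff. □

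From here to the end of Section 5, $M$ enters only through (a)–(c). We regard the weights as a nonzero measure $\mu$ on $X$; Lemmas 2–7 allow some weights to vanish. Define

$$\nu_S(t)=\max\{\dim W:\ W\subset\mathcal H_S\text{ a subspace on which }E(f)\le t\|f\|_\mu^2\}.$$

The next lemma shows when new labels use up small eigenvalues.

**Lemma 2** *Let $S\subset S'$ and $K\ge1$, and let $W\subset\mathcal H_S$ be a subspace such that*

$$E(w)+t\|w\|_\mu^2\le K\big(t\|w+v\|_\mu^2+E(v)\big)\qquad(w\in W,\ v\in\mathcal H_{S'}). \tag{8}$$

*Then $\nu_S(10Kt)\ge\dim W+\nu_{S'}(t/(4K))$.*

**Proof** Let $v$ range over a subspace attaining $\nu_{S'}(t/(4K))$, and put $f=w+v$. By (8),

$$E(v)\le\frac t{2K}\big(\|f\|_\mu^2+\|w\|_\mu^2\big)\le t\|f\|_\mu^2+\tfrac12E(v).$$

Thus $E(v)\le2t\|f\|_\mu^2$ and $E(w)\le3Kt\|f\|_\mu^2$. It follows that the sum of the two spaces is direct, and that $E(f)\le10Kt\|f\|_\mu^2$ on it. □

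**Lemma 3** *Let $\sigma$ be a nonzero measure on a finite set $Y\subset\mathbb R^k$, $k\le3$. Let $Z_0$ be closed and nonempty, $1\le\alpha\le3$, and $t>0$. Put*

$$r(x)=\min\{r:\ tr^\alpha\sigma(\overline B(x,r))\ge1\},\qquad B_x=\overline B(x,r(x)).$$

*Visit $Y$ in order of increasing $r(x)$. Keep $x$ if it is farther than $4r(x)$ from $Z_0$ and from all points kept before.*

(i) *For kept points, the balls $2B_x$ are disjoint and miss $Z_0$, and*
$$1\le t\,r(x)^\alpha\sigma(B_x)\le t\,r(x)^\alpha\sigma(2B_x)\le C.$$

(ii) *Let $Z$ consist of $Z_0$ and one point of each kept $B_x$, and let $\delta=\operatorname{dist}(\cdot,Z)$. Then for all $z\in\mathbb R^k$,*
$$t\,\delta(z)^\alpha\,\sigma(\overline B(z,\delta(z)/2))\le C.$$

**Proof** Disjointness follows from the rule. Let $x$ be kept and $z\in Y\cap2B_x$. If $r(z)<r(x)/2$, then $z$ was visited earlier, and it lies within $2r(x)$ of $Z_0$ or of a point kept before $x$. This would have excluded $x$. So $r(z)\ge r(x)/2$. Covering $Y\cap 2B_x$ by boundedly many balls of radius $r(x)/4$ centered in it proves (i).

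Every $x\in Y$ has $\delta(x)\le5r(x)$. So the points of $Y\cap\overline B(z,\delta(z)/2)$ have $r(x)\ge\delta(z)/10$. A covering by balls of radius $\delta(z)/20$ proves (ii). □

We also need a way to pick a point in a kept ball. Let $\mathcal V$ be a space of functions, of dimension at most $k$, on a finite set $Y$ with nonzero measure $\sigma$. Some $x'\in Y$ satisfies

$$\sigma(Y)\,v(x')^2\le k\int v^2\,d\sigma\qquad(v\in\mathcal V). \tag{9}$$

Indeed, the sum of squares of an orthonormal basis has integral at most $k$, so it suffices to minimize this sum over the support of $\sigma$. We call $x'$ a *representative* for $\mathcal V$.

The last tool is a *sweep*, for a set $S\supset S_0$ and a threshold $t$. Let $r$ run through $\theta h/2,\ \theta h,\ 2\theta h,\dots$ up to the first value above $3$. For each $r$, examine in turn the balls $B(x,r)$ with $x$ in a maximal $r/4$-separated subset of $X$. Accept a ball if there is a nonzero vector $y$, its *witness*, such that

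* $y$ is supported in the ball;
* $y$ vanishes on $S$ and on all previously accepted balls;
* $\mathcal E(y)\le t\|y\|_\mu^2$.

The witnesses have disjoint supports.

**Lemma 4** *Suppose no ball of the first radius is accepted. If $f\in\mathcal H_S$ vanishes on a $K$-clamp of each accepted ball, then $t\|f\|_\mu^2\le C_KE(f)$.*

**Proof** Suppose a ball $B$ has just been examined, and $u\in\mathcal H_S$ vanishes outside $B$ and on all balls accepted so far. Then

$$t\|u\|_\mu^2\le CE(u). \tag{10}$$

If $B$ was accepted, the left side is zero. Otherwise (10) follows from the test and Lemma 1(a).

Let $B_1,\dots,B_p$ be the accepted balls in order, with radii $r_i$. Choose smooth $\vartheta_i$ compactly supported in $2B_i$, equal to $\pi/2$ on $B_i$, with $|\nabla^j\vartheta_i|\le Cr_i^{-j}$. Put

$$\phi_i=\sin\vartheta_i\prod_{l<i}\cos\vartheta_l\quad(i\le p),\qquad \phi_{p+1}=\prod_{l\le p}\cos\vartheta_l .$$

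Then $\sum\phi_i^2=1$, and $\phi_i$ vanishes on $B_1,\dots,B_{i-1}$.

We claim that $t\|\phi_if\|_\mu^2\le CE(\phi_if)$. For $i=p+1$, apply (10) to the last ball examined. For $i\le p$, use the balls $B(x,r_i/2)$ examined at the preceding radius. Take cutoffs $\zeta_x$ supported in them and equal to $1$ on the balls $B(x,r_i/8)$, which cover $X$. Inequality (10) applies to each $\zeta_x\phi_if$, and only boundedly many of these are nonzero. Since $\phi_if$ is supported in $2B_i$, Friedrichs' inequality gives $E(\zeta_x\phi_if)\le CE(\phi_if)$. This proves the claim.

Let $\rho(z)=\min\{r_i:z\in2B_i\}$. Boundedly many $2B_i$ of each radius contain $z$, so $\sum_i|\nabla^j\vartheta_i|\le C\rho^{-j}$ for $j\ge1$. The vector $\Phi=(\phi_i)$ is a product of plane rotations, through the angles $\vartheta_i$, applied to a unit vector. All its partial derivatives with respect to the angles therefore have norm at most $1$. By the chain rule, $|\nabla^j\Phi|\le C\rho^{-j}$.

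At almost every $z\in\bigcup2B_i$, apply (6) to a ball attaining $\rho(z)$. This gives

$$|\nabla^s(f\Phi)(z)|\le C\sum_{j\le s}\rho(z)^{j-s}|\nabla^jf(z)|\le C_KG_f(z).$$

Elsewhere $\Phi$ is locally constant, and $|\nabla^s(f\Phi)|\le G_f$ almost everywhere. Summing the claim over $i$ and using (4),

$$t\|f\|_\mu^2\le C\int|\nabla^s(f\Phi)|^2\le C_KE(f).\qquad□$$

**Remark 1** Clamping every accepted ball from scratch costs $d+1$ labels per witness. The algorithm below removes this factor. It first fixes function values at concentrations of mass. What remains are slopes. In dimension one, a slope costs one label. In dimension three, a remaining witness can be split into four. In dimension two, a slope can be switched off cheaply across a wide annulus, so such annuli need separate treatment.

## 5 Label Selection: Algorithm

The first step below produces a set $S_1$. Put $Z=S_1\cup O$ and $\delta=\operatorname{dist}(\cdot,Z)$.

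For $d=2$, call a nonempty $Q\subset S_1$ a *cluster* if the interval

$$I=\big(\log\operatorname{diam}Q+3,\ \log\operatorname{dist}(Q,Z\setminus Q)-3\big)$$

is nonempty, with $\log0=-\infty$. For each cluster fix $a\in Q$, and define

$$\mathcal R(J)=\{z:\log|z-a|\in J\},\qquad \sigma(J)=\int_{\mathcal R(J\cap I)}|z-a|^2\,d\mu .$$

For $z\in\mathcal R(I)$ we have $0.95|z-a|\le\delta(z)\le|z-a|$ and $Z\cap B(z,2\delta(z))=Q$. So the annuli $\mathcal R(I)$ of different clusters are disjoint, and they miss $Z$.

Let $\varepsilon>0$ be a small constant.

**Algorithm 1** CLAMPSELECT, with threshold $t>0$:

1. Apply Lemma 3 to $\mu$, with $\alpha=4-d$ and $Z_0=S_0\cup O$. In each kept ball label a representative for the affine functions. Together with $S_0$, these labels form $S_1$.
2. If $d\ne2$, put $S_2=S_1$. If $d=2$, apply Lemma 3 to each nonzero cluster measure $\sigma$, with $\alpha=1$, threshold $\varepsilon t$, and $Z_0$ the finite endpoints of $I$. For each kept interval $J$, label a representative $x_J\in X\cap\mathcal R(J)$ for the functions $\beta\cdot(z-a)/|z-a|$ and the measure $|z-a|^2\mu$. This gives $S_2$. The *marks* of a cluster are the finite endpoints of $I$ and the numbers $\log|x_J-a|$.
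3. Run the sweep with $S_2$ and threshold $\varepsilon^2t$.
4. For each accepted ball $B$, of radius $r$, add labels as follows, and call the final set $S$. Points of $O$ need no label.
   * If $d=1$, complete a point of $Z\cap2B$ to a clamp of $B$.
   * If $d=3$, label a frame of $B$.
   * If $d=2$, let $Q=Z\cap100B$. If $\operatorname{diam}Q>r/100$, complete two points of $Q$ that far apart to a clamp of $B$. Otherwise $Q$ is a cluster with $\log r\in I$. Take the mark $\xi$ nearest to $\log r$, and add one point to obtain a clamp of $B(a,e^\xi)$.

Lemma 6 shows that Step 4 is well defined. By Lemma 3(ii), Step 1 ensures

$$t\,\delta(z)^{4-d}\,\mu(\overline B(z,\delta(z)/2))\le C\qquad(z\in\mathbb R^d). \tag{11}$$

For $d=2$ we also need estimates on rings. Let $f(a)=0$. For a unit interval $J=[\tau-1,\tau]$, put $\beta_J=\nabla P_{B(a,e^\tau)}f$ and $\gamma_J=\|G_f\|_{L^2(\mathcal R(J))}$. Averaging (5) over the ring gives

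$$\sup_{B(a,e^\tau)}|f-\beta_J\cdot(z-a)|\le Ce^\tau\gamma_J,\qquad \int_{\mathcal R(J)}|\nabla f-\beta_J|^2\le Ce^{2\tau}\gamma_J^2 . \tag{12}$$

If two unit intervals meet, comparison on the smaller disk gives

$$|\beta_J-\beta_{J'}|\le C(\gamma_J+\gamma_{J'}). \tag{13}$$

Now let $J$ be any compact interval with $|J|\ge1$. Telescoping over unit subintervals and applying Cauchy–Schwarz gives a vector $\beta$ with

$$|f(z)-\beta\cdot(z-a)|\le C|z-a|\,|J|^{1/2}\|G_f\|_{L^2(\mathcal R(J))}\qquad(z\in\mathcal R(J)). \tag{14}$$

In the next two lemmas $\varepsilon$ is sufficiently small, and the constants do not depend on it.

**Lemma 5** *We have*

$$\nu_{S_0}(Ct)\ge|S_1\setminus S_0|+\nu_{S_1}(ct),\qquad \nu_{S_1}(C\varepsilon t)\ge|S_2\setminus S_1|+\nu_{S_2}(c\varepsilon t).$$

**Proof** We verify (8) twice.

*Step 1.* For each kept ball $B_x$, of radius $r$, take a standard bump $u_x$ equal to $1$ on $B_x$ and supported in $2B_x$. Let $w=\sum c_xu_x$. By Lemma 3(i), $w\in\mathcal H_{S_0}$ and

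$$E(w)+t\|w\|_\mu^2\le C\sum c_x^2r^{d-4}.$$

Let $v\in\mathcal H_{S_1}$, $P=P_{B_x}v$ and $\eta=\sup_{B_x}|v-P|$. At the representative $x'$ we have $v(x')=0$, so $|c_x|\le|c_x+P(x')|+\eta$. By (9),

$$\mu(B_x)c_x^2\le C\int_{B_x}(w+v)^2d\mu+C\mu(B_x)\eta^2 .$$

Here $t\mu(B_x)$ has order $r^{d-4}$, and $r^{d-4}\eta^2\le C\int_{B_x}G_v^2$ by (5). Multiplying by $t$, summing and using (4) proves (8).

*Step 2.* Only $d=2$ needs proof. By (11), $\sigma(J)\le C/t$ whenever $|J|\le2$. Hence every kept interval has $|J|\ge2$. By Lemma 3(i), the intervals $2J$ are disjoint subsets of $I$, and both $\varepsilon t\sigma(J)$ and $\varepsilon t\sigma(2J)$ have order $1/|J|$.

Let $e_J=(x_J-a)/|x_J-a|$, and put

$$u_J(z)=e_J\cdot(z-a)\,\psi_J(\log|z-a|),$$

where $\psi_J$ is a standard bump equal to $1$ on $J$ and supported in $2J$. These functions lie in $\mathcal H_{S_1}$ and have disjoint supports over all clusters. In polar coordinates, $E(u_J)\le C\int(\psi_J'^2+\psi_J''^2)\le C/|J|$. So $w=\sum c_Ju_J$ satisfies

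$$E(w)+\varepsilon t\|w\|_\mu^2\le C\sum c_J^2/|J|.$$

Let $v\in\mathcal H_{S_2}$. Apply (14) to $v$, and write its right side as $\eta|z-a|$. Since $v(x_J)=0$, we have $|\beta\cdot e_J|\le\eta$. Thus $\beta'=c_Je_J+\beta$ satisfies $|c_J|\le|\beta'\cdot e_J|+\eta$, and $|w+v-\beta'\cdot(z-a)|\le\eta|z-a|$ on $\mathcal R(J)$. By (9),

$$\sigma(J)c_J^2\le C\int_{\mathcal R(J)}(w+v)^2d\mu+C\sigma(J)|J|\int_{\mathcal R(J)}G_v^2 .$$

Multiplying by $\varepsilon t$ and summing proves (8) at threshold $\varepsilon t$. □

**Lemma 6** *Every accepted ball $B$ satisfies $Z\cap2B\neq\emptyset$, and none has the first radius. Step 4 is well defined, and $|S\setminus S_2|\le\nu_{S_2}(C\varepsilon^2t)$.*

**Proof** Suppose $B(x,r)$ has witness $y$ and $\delta(x)\ge2r$. Then $x\notin Z$, so $\delta(x)\ge\theta h$. The extension $f$ of $y$ from Lemma 1(b) vanishes on a frame of $B(x,\delta(x))$. By (4) and (6), $f^2\le C\delta(x)^{4-d}E(f)$ on that ball. Now (11) gives

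$$\|y\|_\mu^2\le CE(f)/t\le C\varepsilon^2\|y\|_\mu^2,$$

which is impossible because $0<\mathcal E(y)\le\varepsilon^2t\|y\|_\mu^2$. So $\delta(x)<2r$. At the first radius a witness would be supported on $x$ alone, forcing $\delta(x)\ge\theta h=2r$. Hence no such ball is accepted.

Let $d=2$ and $\operatorname{diam}Q\le r/100$. Then $Q\subset3B$. It misses $O$, since otherwise it would contain a radial segment of length $r$. Also $\operatorname{dist}(Q,Z\setminus Q)\ge97r$. So $Q$ is a cluster and $\log r\in I$. By the definition of the marks, each mark $\xi$ has a point $b\in S_2\cup O$ with $|\log|b-a|-\xi|\le4$. Completing $a,b$ in $B(a,|b-a|)$ gives the required clamp.

If $p$ nonzero vectors vanish on $S_2$, have disjoint supports and satisfy $\mathcal E(y)\le C\varepsilon^2t\|y\|_\mu^2$, then Lemma 1(b) and (c) give $p\le\nu_{S_2}(C'\varepsilon^2t)$. For $d\le2$, Step 4 adds at most one label per witness, so the count follows.

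For $d=3$ we use the following splitting statement.

> If $f\in\mathcal H_{S_1}$, $\|f\|_\mu=1$ and $E(f)\le ct$, there are smooth $\chi_1,\chi_2$ with disjoint supports such that $\|\chi_jf\|_\mu\ge c$ and $E(\chi_jf)\le CE(f)$.

The Sobolev and Morrey inequalities in $\mathbb R^3$ give

$$\|\nabla f\|_{L^6}^2\le CE(f),\qquad f(z)^2\le C\delta(z)E(f). \tag{15}$$

Let $\pi=f^2\mu$, a probability measure. Choose an absolute constant $N_0$ so that any subset of a ball of radius $4r$ is covered by $N_0$ closed balls of radius $r/2$ centered in that subset. Among closed balls $\overline B(z,r)$ with $z\in X$, $r\ge0$ and $\pi$-mass at least $1/(2N_0)$, take one of least radius.

If $r\le\delta(z)/2$, then (11) and (15) bound its mass by $CE(f)/t$, which is too small. So $r>\delta(z)/2$. By minimality, $\pi(\overline B(z,4r))\le\frac12$.

Let $\chi_1$ be a cutoff equal to $1$ on $\overline B(z,r)$ and supported in $B(z,2r)$. Let $\chi_2$ vanish on $B(z,3r)$ and equal $1$ outside $B(z,4r)$. Both products have norm at least $c$. Since $\delta\le6r$ on $B(z,4r)$, (15) and Hölder's inequality give

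$$E(\chi_jf)\le CE(f)+C\int_{B(z,4r)}\big(r^{-2}|\nabla f|^2+r^{-4}f^2\big)\le CE(f).$$

This proves the statement. Extend each witness, split it twice, and restrict the pieces to $X$. By Lemma 1(a), this gives four vectors of the kind counted above, all supported within the support of the witness. They pay for the four points of a frame. □

Now fix $\varepsilon$ so small that Lemmas 5 and 6 can be chained. This gives

$$|S\setminus S_0|\le\nu_{S_0}(Ct). \tag{16}$$

**Lemma 7** *Every $f\in\mathcal H_S$ satisfies $t\|f\|_\mu^2\le CE(f)$.*

**Proof** For $d=1$ and $d=3$ every accepted ball is clamped, and Lemma 4 applies. Let $d=2$. A ball assigned to a mark $\xi$ with $|\log r-\xi|\le4$ is also clamped. Call the other balls assigned to marks *deferred*. We shall cut $f$ off near them.

Consider a mark $\xi$ and one side of it on which there are deferred balls assigned to $\xi$. Let $L>4$ be the largest value of $|\log r-\xi|$ among them. On that side use the coordinate $u=|\log|z-a|-\xi|$. Because $\xi$ was the nearest mark, the range $0<u<2L$ contains no mark and lies in $I$. Choose a smooth $\psi(u)\in[0,1]$ with

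$$\psi=1\text{ on }[2,L],\qquad \operatorname{supp}\psi\subset[1,3L/2],\qquad |\psi'|+|\psi''|\le C/u .$$

For integers $0\le j\le3L/2$, let $\mathcal R_j$ be the ring $j\le u\le j+1$, with $\beta_j,\gamma_j$ as in (12). Put $\gamma_j=0$ for larger $j$, and $b_j=\gamma_0+\dots+\gamma_j$. The clamp at $\xi$, with (6) and (12), gives $|\beta_0|\le C\gamma_0$. By (12) and (13),

$$|f|\le Cb_j|z-a|\ \text{ on }\mathcal R_j,\qquad \int_{\mathcal R_j}\frac{|\nabla f|^2}{|z-a|^2}\le Cb_j^2 .$$

Regard $\psi$ as a function of $z$, zero outside these rings. The discrete Hardy inequality gives

$$\int\big(|\nabla\psi|^2|\nabla f|^2+|\nabla^2\psi|^2f^2\big)\le C\sum_{j\ge1}\frac{b_j^2}{j^2}\le C\sum_j\gamma_j^2 . \tag{17}$$

For $1\le u\le3L/2$, the distance to the marks is at least $u/3$. By Lemma 3(ii) for Step 2, the part of this range with $2^k\le u\le2^{k+1}$ has $\sigma$-mass at most $C2^{-k}/t$. Since $b_j$ is nondecreasing,

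$$t\int_{\operatorname{supp}\psi}f^2\,d\mu\le C\sum_{k\ge0}2^{-k}b_{2^{k+1}}^2\le C\sum_{j\ge1}\frac{b_j^2}{j^2}\le C\sum_j\gamma_j^2 . \tag{18}$$

Let $\chi=\prod(1-\psi)$, the product over all clusters, marks and sides considered. Each gap between marks carries at most two of these ring systems, and the annuli of different clusters are disjoint. Summing (17) and (18) and using (4) therefore gives

$$E(\chi f)+t\|(1-\chi)f\|_\mu^2\le CE(f).$$

The function $\chi f$ still vanishes on $S\cup O$. For each deferred ball it also vanishes on the circle $|z-a|=r$, which contains a clamp of that ball. So Lemma 4 gives $t\|\chi f\|_\mu^2\le CE(\chi f)$, and the result follows. □

**Proof of Theorem 1** We may assume $\lambda_{n-m}(A)>0$. Run Algorithm 1 with $t=c_0h^{d-4}\lambda_{n-m}(A)$. A subspace counted on the right of (16) restricts injectively to $X$. By Lemma 1(a), its restrictions satisfy

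$$y^{\mathrm T}My\le Cc_0\lambda_{n-m}(A)\|y\|_\mu^2 .$$

For small $c_0$, the Courant–Fischer theorem limits its dimension to $m$. Thus $|S|\le m+m_0$.

If $y$ vanishes on $S$, Lemma 1(b) and Lemma 7 give $t\|y\|_\mu^2\le C\mathcal E(y)$. This is the first inequality in (3), and it persists when $S$ is enlarged to exactly $m+m_0$ points. The second follows from $\lambda_{\max}(A_{22})\le\lambda_1(A)$. □

**Remark 2** The algorithm needs the eigenvalue $\lambda_{n-m}(A)$, $O(n\log n)$ definiteness tests on principal submatrices, and polynomially many elementary operations. It uses the coordinates $x$ of the data in one smooth chart. That chart need not be the parameterization which the labels are meant to identify.

## 6 Consequences and Examples

Since the constants do not depend on $h$, the result passes to the continuum. Let $\mu$ be a finite Borel measure on the closed unit ball, and define

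$$a_m=\inf_{\ell_1,\dots,\ell_m}\ \sup\{\|f\|_{L^2(\mu)}:\ \|f\|_{H^s(\mathbb R^d)}\le1,\ \ell_1(f)=\dots=\ell_m(f)=0\},$$

where the $\ell_i$ are bounded linear functionals. Define $g_m$ in the same way, allowing only evaluations at points of the closed unit ball. These are the optimal worst-case errors of recovery from $m$ linear measurements and from $m$ function values [14].

**Theorem 2** *The following hold for every such $\mu$ and every $m\ge0$.*

(a) *If $s=2$ and $d\le3$, then $a_m\le g_m\le Ca_m$ with an absolute constant $C$.*

(b) *If $s>d/2$ is any integer and $k=\binom{s+d-1}{d}$, then $g_{km}\le C(s,d)\,a_m$.*

**Proof** We may assume $\mu\ne0$. Multiplying by a fixed cutoff, it suffices to bound $\|f\|_{L^2(\mu)}$ for $f\in\mathcal H$.

(a) Let $\Omega$ be the unit ball, $F$ the identity, and $X$ a maximal $h$-separated subset of $\overline\Omega$. Move the mass of $\mu$ to nearest points of $X$. The unit ball of $H^2$ is equicontinuous, so this changes $a_m$ and $g_m$ by amounts that vanish with $h$. We may therefore assume that $\mu$ is carried by $X$.

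Replace $\mathcal E(y)$ by $\mathcal E(y)+h^d|y|^2$. Parts (a) and (c) of Lemma 1 remain true. Part (b) now holds with $S_0=\emptyset$. Indeed, $h|\beta_x|\le C\max_{N_x}|y|$, so the extension satisfies $\|f\|_{L^2(\Omega)}^2\le Ch^d|y|^2$, while (7) bounds its second derivatives.

Run Algorithm 1 with any $t$ such that $ta_m^2<c$. The right side of (16) is then at most $m$, so $|S|\le m$. Lemma 7 gives $g_m^2\le C/t$, and taking the supremum of such $t$ proves (a).

(b) Run the sweep with centers in the closed unit ball and no labels. As witnesses, use nonzero $f\in H^s(\mathbb R^d)$ that vanish outside the ball and on earlier accepted balls, and satisfy $E(f)\le t\|f\|^2_{L^2(\mu)}$. A function supported in a ball of radius $r$ has $\sup f^2\le Cr^{2s-d}E(f)$. So we can start at a radius where nothing is accepted. Inequality (10) now holds directly by the test, and the rest of the proof of Lemma 4 is unchanged.

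The witnesses are nonzero on disjoint sets, and derivatives vanish almost everywhere on a zero set. Hence the witnesses are orthogonal in both $H^s$ and $L^2(\mu)$. They are supported in a fixed ball, so $\|f\|_{H^s}^2\le Ct\|f\|^2_{L^2(\mu)}$ on their span. If $ta_m^2<c$, there are at most $m$ of them.

Each accepted ball meets the unit ball in a set containing a ball of comparable radius. Place there a scaled copy of a fixed unisolvent set of $k$ points. This is a clamp, and Lemma 4 gives $g_{km}^2\le C/t$. □

The two examples below use equal weights.

EXAMPLE 1. Let $d\le3$, and let $S\subset X$ be $\rho$-dense in $\overline\Omega$, with $\rho\ge h$ small. Then $S$ can serve as $S_0$ in Lemma 1(b). The frame construction, with $S$ in place of $X$, clamps every $B(x,\rho)$. If $y$ vanishes on $S$ and has extension $f$, then (6) gives $y_x^2\le C\rho^4G_f(z)^2$ for almost all $z\in B(x,h)$. Integrating and summing yields

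$$\lambda_{\min}(M_{22})\ge c(h/\rho)^4 .$$

Farthest-point landmark selection, in any metric comparable to the Euclidean one, gives $\rho\le Cm^{-1/d}$. Hence $\kappa(M_{22})\le C(n/m)^{4/d}$ once $m$ exceeds a constant. Conversely, Lemma 1(a) applied to $m+1$ disjoint bumps gives $\lambda_{n-m}(M)\le C(m/n)^{4/d}$. So with equal weights the landmark method is within a constant of the interlacing bound. No rule that ignores the weights can achieve this in general, since it may miss a very heavy point.

EXAMPLE 2. Let $d\ge4$ and let $F$ be affine. Apply (7) to $y$ minus a suitable affine function, and use the Poincaré inequality. This shows that the squared distance from $y$ to the affine vectors is at most $Ch^{-4}y^{\mathrm T}My$. Thus

$$\lambda_{n-d-1}(M)\ge ch^4 .$$

Now let $S$ be any set of a fixed size $l$, and let $h\to0$. If $d\ge5$, the indicator of $X\setminus S$ gives $\lambda_{\min}(M_{22})\le C_lh^d$.

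If $d=4$, take a smooth $\psi$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty]$, and put

$$y(z)=\prod_{x\in S}\psi\Big(\frac{\log|z-x|}{\log h}\Big).$$

Then $y$ vanishes on $S$, equals $1$ at distance at least $\sqrt h$ from $S$, and satisfies

$$|\nabla^2y(z)|\le \frac{C_l}{\log(1/h)}\sum_{x\in S}\max(|z-x|,h)^{-2}.$$

Taylor's theorem on each neighborhood gives $y^{\mathrm T}My\le C_l/\log(1/h)$. Hence $\lambda_{\min}(M_{22})\le C_lh^4/\log(1/h)$.

In both cases $\lambda_{\min}(M_{22})=o(h^4)$, uniformly in $S$. So Theorem 1 fails in every dimension $d\ge4$, already for $m=d+1$, even if any fixed multiple of $m+m_0$ labels is allowed.

## 7 Conclusions and Remarks

For LTSA on quasi-uniform samples, the factor $m(n-m)+1$ in (2) can be replaced by a constant, at the cost of boundedly many extra labels, exactly when $d\le3$. In that range, labeling points is as informative as taking arbitrary linear measurements, up to a constant, whatever weights the points carry. Good labels fix values at concentrations of mass and then fix the remaining slopes. The second task may require points of almost no weight, which pivoting on eigenvectors does not select.

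We have not tracked the constants, and the proof does not cover LLE or samples that violate (H1). Two questions remain open: whether the guarantee can be achieved efficiently from the matrix alone, without a chart, and whether the factor $k$ in Theorem 2(b) can be removed for all $s>d/2$.
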